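\documentclass[11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{de}{Definition}[section]
\theoremstyle{plain}
\newtheorem{teo}[de]{Theorem}
\newtheorem{prop}[de]{Proposition}
\newtheorem{lem}[de]{Lemma}
\newtheorem{cor}[de]{Corollary}
\theoremstyle{remark}
\newtheorem{oss}[de]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\veps}{\varepsilon}

\title[Stein estimators for confidence balls]{Stein estimators for Gaussian confidence balls in norms of large effective dimension, and adapted bands for Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We observe $X=u+W$, where $W$ is a centred Gaussian vector with full support in a separable Banach space, and we compare the confidence balls centred at $X$ with balls of the same radius centred at a Stein type estimator. Let $k$ be the effective (Dvoretzky) dimension of the norm. If $k$ exceeds an absolute constant, we construct one estimator which strictly increases the coverage probability for every $u$, simultaneously at all nominal levels between $e^{-ck}$ and $1-e^{-ck}$. Near any $e^{ck}$ prescribed points, it makes the probability of missing $u$ exponentially small in $k$. Here $c>0$ is absolute, and nothing else is assumed on the norm. This applies to Brownian motion in $W^{\alpha,p}$ and in H\"older norms, for $\alpha<1/2$ close to $1/2$. By a separate, perturbative argument we show that the uniform band of any fixed width for a deterministic Brownian drift is improved by an adapted recentring.
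\end{abstract}

\maketitle

\section{Introduction}

This paper is about Stein's phenomenon for confidence sets whose shape is prescribed by a general norm. Our starting point is the work of Musta, Pratelli and Trevisan \cite{MPT} on the way in which the choice of a norm affects the estimation of the drift of a Brownian motion. They obtain Cramer-Rao bounds in the fractional Sobolev spaces $W^{\alpha,p}$, which blow up as $\alpha\uparrow1/2$, and, following Privault and R\'eveillac \cite{PR}, they construct super-efficient estimators for $p=2$ (see also \cite{BW}). Three questions arise. Does anything survive without a Hilbert structure? Can a super-efficient estimator escape the blow-up at $\alpha=1/2$? And, as asked in \cite[Section 5]{MPT}, can it be adapted? We study these questions for the distribution of the error, rather than for one of its moments. Given $X=u+W$, with $W$ Gaussian, we look for an estimator $\xi$ such that
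\begin{equation}\label{eq:dom}
\p^u(\|\xi-u\|\le r)>\p(\|W\|\le r)\quad\text{for every }u.
\end{equation}
The ball of radius $r$ around $\xi$ is then a better confidence set than the usual one around $X$.

In $\R^n$, this problem goes back to Stein \cite{S62}. Brown \cite{Br} and Joshi \cite{Jo} proved that the usual set can be improved for $n\ge3$. Their expansions produce a small perturbation of $X$ and do not show that the gain can be large. Hwang and Casella \cite{HC} obtained a substantial gain for Euclidean balls, using a positive-part James--Stein estimator; see \cite{CH} for later developments. Their proof uses rotation invariance to reduce the coverage probability to a two-dimensional integral. Hwang \cite{Hw} studied the comparison at all radii at once, and Brown and Hwang \cite{BH} proved that, for a standard Gaussian vector and the Euclidean norm, no estimator improves on $X$ in that sense. We know of no earlier result giving \eqref{eq:dom}, together with a substantial gain, for general norms.

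Our main result (Theorem \ref{teo:main}) shows that a single number governs the problem: the ratio $k$ between $(\E\|W\|)^2$ and the weak variance of $W$. As soon as $k$ exceeds an absolute constant, one estimator satisfies \eqref{eq:dom} at all radii, except those in two tails of probability exponentially small in $k$. Near exponentially many prescribed targets, its balls miss $u$ with probability exponentially small in $k$. Shrinkage towards several targets was introduced by George \cite{Ge} for the quadratic risk; see \cite{BSG} for recent work. The exponential rate has the right order for every norm, and the range of levels has the right order in the Euclidean case (Proposition \ref{prop:sharp}). For Brownian motion in $W^{\alpha,p}$, it follows that there are estimators satisfying \eqref{eq:dom} whose error at each fixed drift in $H^1_0$ stays bounded in probability as $\alpha\uparrow1/2$, while that of $X$ diverges (Corollary \ref{cor:sobolev}).

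The difficulty is that the gain in \eqref{eq:dom} becomes arbitrarily small far from the targets. Hence no exceptional event can be discarded merely because its probability is $e^{-ck}$. We overcome this with an estimate for Lipschitz functions on thin boundary layers of convex sets (Proposition \ref{prop:layer}), in which a Gaussian tail is \emph{multiplied} by the thickness of the layer.

Our second result (Theorem \ref{teo:adapted}) concerns a fixed radius and needs no assumption on $k$, but gives only a small gain. For drifts in the Cameron--Martin space, \eqref{eq:dom} can be achieved in every infinite-dimensional space. For the uniform band around a one-dimensional Brownian motion, it can be achieved by an adapted estimator.

Section \ref{sec:main} contains the main theorem, its sharpness and the application to Sobolev norms. In Section \ref{sec:tools} we collect the Gaussian inequalities that we need and prove the estimate on thin layers. The main theorem is proved in Section \ref{sec:stein}, and Section \ref{sec:adapted} deals with adapted estimators.

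\section{Confidence balls for a shifted Gaussian measure}\label{sec:main}

Let $(B,\|\cdot\|)$ be a non-zero separable real Banach space and let $W$ be a centred Gaussian vector in $B$, with law $\gamma$ and Cameron--Martin space $(H,|\cdot|)$. We assume that $\gamma$ has full support, i.e.\ that $H$ is dense in $B$. We set
\[
m:=\E\|W\|,\qquad \sigma:=\sup_{|h|\le1}\|h\|,\qquad k:=m^2/\sigma^2 .
\]
Thus $\sigma^2$ is the largest variance of $\ell(W)$ among the functionals $\ell\in B^*$ of norm one. Up to constants, $k$ is the critical dimension in Milman's form of Dvoretzky's theorem \cite{MS}. For a standard Gaussian vector in $\R^n$, it is asymptotic to $n$ for the Euclidean norm and to $2\log n$ for the maximum norm.

We observe $X=u+W$, where $u\in B$ is deterministic, and we write $\p^u$ when the value of $u$ has to be recalled. The standard normal density and distribution function are $\varphi$ and $\Phi$.

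\begin{de}
An estimator is a random variable $\xi=\xi(X)$ given by a Borel map from $B$ to $B$. The level of a radius $r>0$ is $\p(\|W\|\le r)$. An estimator is super-efficient at that level if \eqref{eq:dom} holds for every $u\in B$.
\end{de}

\begin{teo}[Super-efficient confidence balls]\label{teo:main}
There is an absolute constant $c_0>0$ with the following property. Let $1\le L\le c_0\sqrt k$ and let $a_1,\dots,a_J\in B$, with $1\le J\le e^{L^2}$. Then there is an estimator $\xi$ such that:
\begin{enumerate}[(i)]
\item $\xi$ is super-efficient at every level in $[\Phi(-L),\Phi(L)]$;
\item if $d:=\min_j\|u-a_j\|\le m/32$, then for every $v\ge0$,
\[
\p^u\big(\|\xi-u\|>6d+\sigma(16L+5v)\big)\le 2e^{-v^2/2}+2e^{-k/2048},
\]
and $\p^u(\|\xi-u\|>r)\le4e^{-k/2048}$ for every $r$ of level at least $\Phi(-L)$.
\end{enumerate}
\end{teo}

The choice $L=c_0\sqrt k$ gives the statement in the abstract. For fixed $L$, the error at the targets drops from about $m$ to the order $\sigma$, which is the error made in estimating a single linear functional. We postpone the proof to Section \ref{sec:stein}, and first discuss what cannot be improved.

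\begin{prop}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}[(i)]
\item In any $B$, if $\p^u(\|\xi-u\|\le r)\ge1/2$ for every $u\in H$, then $\p^0(\|\xi\|>r)\ge\Phi(-2r/\sigma)$.
\item There are absolute constants $n_0,b_0$ such that the following holds for a standard Gaussian vector in Euclidean $\R^n$, $n\ge n_0$. If $\p^0(\|\xi\|\le\sqrt n/4)\ge3/4$, then for every $r\ge b_0\sqrt n$ there is $u$ with $\p^u(\|\xi-u\|\le r)<\p(\|W\|\le r)$.
\end{enumerate}
\end{prop}

The radii in Theorem \ref{teo:main}(i) are at most $2m$, see \eqref{eq:q} below. So, at those levels which are at least $1/2$, a super-efficient estimator misses the origin with probability at least $\Phi(-4\sqrt k)$, whatever the norm. In particular, this probability can tend to zero only if $k\to\infty$. In (ii) we have $n-1\le k\le n$, and the level of $b_0\sqrt n$ is at most $\Phi(b_0\sqrt n)$. Thus a substantial gain is in general incompatible with taking for $L$ a large multiple of $\sqrt k$.

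\begin{proof}
(i) Let $h\in H$ with $\|h\|>2r$. The event $\{\|\xi\|>r\}$ has $\p^h$-probability at least $1/2$. By the Neyman--Pearson lemma, its $\p^0$-probability is at least $\Phi(-|h|)$, and $|h|$ can be taken arbitrarily close to $2r/\sigma$.

(ii) For large $n$, the set $A=\{x:\|\xi(x)\|\le\sqrt n/4,\ \|x\|\ge3\sqrt n/4\}$ has $\gamma(A)\ge1/2$. Let $r=b\sqrt n$ with $b\ge1$, and draw $u$ uniformly on the sphere of radius $R=r+\sqrt n/3$. If $X\in A$, then $\|\xi-u\|>r$. For $x\in A$, the spherical cap $\{u: u\cdot x\ge\frac23R\|x\|\}$ has probability at least $e^{-Cn}$, with $C$ absolute, and on it $u\cdot x\ge R\sqrt n/2$. Therefore the average over $u$ of $\p^u(X\in A)=\int_Ae^{u\cdot x-R^2/2}\,d\gamma(x)$ is at least
\[
\tfrac12\exp\big(-Cn+R\sqrt n/2-R^2/2\big)\ge\tfrac12\exp\big(-r^2/2+n(b/6-C)\big).
\]
Chernoff's bound gives $\p(\|W\|>r)\le\exp(-r^2/2+n(1/2+\log b))$, which is smaller when $b$ is large.
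\end{proof}

Let now $W$ be a Brownian motion on $[0,1]$, so that $H=H^1_0$ and $|h|=\|\dot h\|_{L^2}$. For $0<\alpha<1/2$ and $1\le p<\infty$, consider
\[
\|w\|_{\alpha,p}^p:=\int_0^1\!\!\int_0^1\frac{|w_t-w_s|^p}{|t-s|^{\alpha p+1}}\,ds\,dt,\qquad
\|w\|_{\alpha,\infty}:=\sup_{s\ne t}\frac{|w_t-w_s|}{|t-s|^\alpha}.
\]
We take as $B$ the completion of $H^1_0$ for one of these norms; it carries the law of $W$.

\begin{cor}[Sobolev and H\"older balls]\label{cor:sobolev}
Fix $p\in[1,\infty]$ and $L\ge1$. For $\alpha<1/2$ close enough to $1/2$, there is an estimator $\xi^\alpha=\lambda_\alpha(X)X$, with $0\le\lambda_\alpha\le1$, which is super-efficient for $\|\cdot\|_{\alpha,p}$ at every level in $[\Phi(-L),\Phi(L)]$. Moreover, for $u\in H^1_0$ and $v\ge0$,
\[
\limsup_{\alpha\uparrow1/2}\p^u\big(\|\xi^\alpha-u\|_{\alpha,p}>24|u|+64L+20v\big)\le2e^{-v^2/2},
\]
whereas $\|X-u\|_{\alpha,p}\to\infty$ in probability.
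\end{cor}

\begin{proof}
Let $|h|\le1$. From $|h_{s+\delta}-h_s|^2\le\delta\int_s^{s+\delta}\dot h^2$ we get $\|h\|_{\alpha,\infty}\le1$ and, for $p<\infty$,
\[
\|h\|^p_{\alpha,p}\le2\int_0^1\int_0^{1-\delta}\Big(\int_s^{s+\delta}\dot h^2\Big)^{p/2}ds\,\frac{d\delta}{\delta}\le2\int_0^1\delta^{\min(1,p/2)}\,\frac{d\delta}\delta\le4 .
\]
Hence $\sigma\le4$. Next, $m\to\infty$ as $\alpha\uparrow1/2$. For $p=\infty$ this holds because Brownian paths are not $1/2$-H\"older. For $p<\infty$ it follows from Gaussian concentration and from the identity $\E\|W\|^p_{\alpha,p}=2\E|W_1|^p/(a(1+a))$, where $a=p(1/2-\alpha)$. So $k\to\infty$, and we apply Theorem \ref{teo:main} with $J=1$ and $a_1=0$, noting that $d\le4|u|$. In this case the estimator constructed in Section \ref{sec:stein} has the form $\lambda(X)X$ with $0\le\lambda\le1$.
\end{proof}

\section{Gaussian inequalities and thin layers}\label{sec:tools}

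We write $U$ for the open unit ball of $B$, $U_H$ for the closed unit ball of $H$, and $h^*$ for the Wiener integral of $h\in H$. A Borel function $f:B\to\R$ is called $H$-Lipschitz if $|f(x+h)-f(x)|\le|h|$ for all $x\in B$ and $h\in H$. We use three classical facts, in which all sets are Borel; see \cite{Bo,Le}.

\smallskip
\emph{Log-concavity.} If $A''\supset(1-\lambda)A+\lambda A'$ and $0<\lambda<1$, then $\gamma(A'')\ge\gamma(A)^{1-\lambda}\gamma(A')^\lambda$. The same holds for every measure on $\R^n$ with a log-concave density \cite{Pr}.

\smallskip
\emph{Isoperimetry.} If $\gamma(A)\ge\Phi(z)$ and $A'\supset A+vU_H$, with $v\ge0$, then $\gamma(A')\ge\Phi(z+v)$. If $f$ is $H$-Lipschitz and $M$ is a median of $f(W)$, then $|M-\E f(W)|\le1$ and
\[
\p(f(W)>M+v)\le\Phi(-v),\qquad\p(f(W)\ge\E f(W)+v)\le e^{-v^2/2}.
\]

\smallskip
\emph{The Cameron--Martin formula.} For $h\in H$, the law of $W+h$ has density $\exp(h^*-|h|^2/2)$ with respect to $\gamma$. In particular, $\gamma(A+h)\ge e^{-|h|^2/2}\gamma(A)$ if $A=-A$.

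\smallskip
The following estimate is the main tool of the paper. The direction $b$ need not belong to $H$.

\begin{prop}[Thin layers]\label{prop:layer}
Let $K\subset B$ be closed and convex, and let $b\in B$ satisfy $\gamma(K+b)\ge\delta>0$. Let $V$ be $H$-Lipschitz, with $0$ a median of $V(W)$. Then, for $0<\lambda<1$ and $v\ge0$,
\[
\gamma\big(\{|V|\ge v\}\cap K\setminus(K+\lambda b)\big)\le2\lambda\,e^{-v^2/6}\log(2/\delta).
\]
\end{prop}

\begin{proof}
We tilt $\gamma$ towards the large values of $|V|$, in a way that preserves log-concavity. Set
\[
f(x):=\inf_{h\in H}\Big\{\tfrac14V(x+h)^2+\tfrac12|h|^2\Big\},\qquad\nu:=e^f\gamma .
\]
The infimum can be restricted to a countable dense subset of $H$, so $f$ is Borel. Taking $h=0$ gives $f\le V^2/4$. Using $|V(x+h)|\ge(|V(x)|-|h|)_+$ and minimizing over $|h|$ gives $f\ge V^2/6$. Since $|V(W)|$ is stochastically smaller than the modulus of a standard normal variable, we have $\nu(B)\le\sqrt2$. Clearly $\nu\ge\gamma$. Moreover, for every $x$, the function
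\begin{equation}\label{eq:concave}
h\mapsto f(x+h)-\tfrac12|h|^2=\inf_{h'\in H}\Big\{\tfrac14V(x+h')^2+\tfrac12|h'|^2-\langle h,h'\rangle\Big\}
\end{equation}
is concave on $H$.

For $\mu\in[0,1]$, consider the closed set $K_\mu:=K+[\mu,1]\,b$. Then $K_1=K+b$ and $(1-\lambda)K_0+\lambda K_1\subset K_\lambda\subset K_0$. We claim that
\begin{equation}\label{eq:nu}
\nu(K_\lambda)\ge\nu(K_0)^{1-\lambda}\nu(K_1)^\lambda .
\end{equation}
Indeed, write $W=\sum_ig_ih_i$, with $(h_i)$ an orthonormal basis of $H$ and $g_i$ independent standard normal variables, and let $\mathcal G_n=\sigma(g_i:i>n)$. By \eqref{eq:concave}, once $(g_i)_{i>n}$ is fixed, the product of $e^{f(W)}$ with the density of $(g_1,\dots,g_n)$ is log-concave on $\R^n$. Hence the variables $Z_\mu=\E[e^{f(W)}1_{K_\mu}(W)\mid\mathcal G_n]$ satisfy $Z_\lambda\ge Z_0^{1-\lambda}Z_1^\lambda$. As $n\to\infty$, we have $Z_\mu\to\nu(K_\mu)$ by reverse martingale convergence and Kolmogorov's zero-one law. This proves \eqref{eq:nu}; in finite dimension, simply take $n=\dim H$.

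From \eqref{eq:nu} and $1-e^{-x}\le x$ we deduce
\[
\nu(K_0\setminus K_\lambda)\le\lambda\,\nu(K_0)\log\frac{\nu(K_0)}{\nu(K_1)}\le2\lambda\log(2/\delta).
\]
If $x\in K\cap K_\lambda$, then $x-\mu b\in K$ for some $\mu\ge\lambda$, so $x-\lambda b\in K$ by convexity. Thus $K\setminus(K+\lambda b)\subset K_0\setminus K_\lambda$. It remains to note that $\gamma\le e^{-v^2/6}\nu$ on $\{|V|\ge v\}$.
\end{proof}

\section{Super-efficient estimators}\label{sec:stein}

In this section we prove Theorem \ref{teo:main}. Multiplying the norm by a constant, we assume that $\sigma=1$. We take $c_0\le1/2048$, so that $m\ge2048L$, and we set $\beta:=\varphi(2L)$.

The estimator combines two rules. Far from the targets it shrinks by a factor proportional to $N(X)^{-2}$, where $N$ is an $H$-Lipschitz function which plays the role of the Euclidean norm in the James--Stein estimator \cite{JS}. Near a target it applies soft thresholding to the norm.

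\subsection*{The cost of a shift}

For $y\in B$, the function $r\mapsto\p(\|W+y\|\le r)$ is positive on $(0,\infty)$, since $\gamma$ has full support. It is continuous by log-concavity, and it increases strictly from $0$ to $1$. Let $q(z,y)$ be the radius at which it equals $\Phi(z)$. By isoperimetry, for $v\ge0$,
\begin{equation}\label{eq:q}
q(z+v,y)\le q(z,y)+v,\qquad\big|q(z,y)-\E\|W+y\|\big|\le|z|+1 .
\end{equation}
The radii in Theorem \ref{teo:main}(i) are the numbers $q(z,0)$ with $|z|\le L$, and they lie in $[m-2L,m+2L]$. The increase in radius needed to compensate for a shift $y$, at all these levels, is
\[
Q(y):=\sup_{|z|\le L}\big(q(z,y)-q(z,0)\big).
\]

\begin{lem}\label{lem:Q}
The function $Q$ is convex and even, $Q(0)=0$ and $|Q(y)-Q(y')|\le\|y-y'\|$. Moreover,
\[
Q(y)\le\E\|W+y\|-m+4L\quad(y\in B),\qquad Q(h)\le\frac{|h|^2}{2\beta}\quad(h\in H).
\]
\end{lem}

\begin{proof}
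Each $q(z,\cdot)$ is convex by log-concavity, even by symmetry, and $1$-Lipschitz by the triangle inequality. The first bound follows from \eqref{eq:q}. For the second, let $|z|\le L$, $r=q(z,0)$ and $v=|h|^2/(2\beta)$. The function $(\log\Phi)'$ is decreasing, so it is at least $\varphi(L)\ge\beta$ on $(-\infty,L]$. By the Cameron--Martin formula,
\[
\p(\|W+h\|\le r)\ge e^{-|h|^2/2}\Phi(z)\ge\Phi(z-v).
\]
Thus $q(z-v,h)\le r$, and \eqref{eq:q} gives $q(z,h)\le r+v$.
\end{proof}

In particular, $Q(ty)/t$ is non-decreasing in $t>0$.

\subsection*{The shrinkage factor}

Let
\[
S:=\big\{y\in B:\ \p\big(\|W+y\|\le q(-L,0)\big)\ge\Phi(-L)/2\big\}.
\]
This set is convex and symmetric, and it contains $U_H$ because $e^{-1/2}>1/2$. For real $n\ge m$, let $t_n:=\beta m/n^2$ and
\[
C_n:=\{x:Q(t_nx)<t_nm/8\}\ \cap\ (2mU+nS)\ \cap\ 2nU .
\]
The sets $C_n$ are open, convex and increasing in $n$, and they contain $(m/8)U$. We define
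\[
N(x):=\inf\{n\ge m:\ x\in C_n+nU_H\},\qquad\tau(x):=\frac{\beta m}{64\,N(x)^2}.
\]
The function $N$ is finite, since $H$ is dense, and Borel, since the sets $\{N<n\}$ are open. It is $H$-Lipschitz, because $x\in C_n+nU_H$ implies $x+h\in C_{n+|h|}+(n+|h|)U_H$.

The next lemma converts the typical value of $N(u+W)$ into information on $u$.

\begin{lem}\label{lem:N}
Let $u\in B$, let $\bar n\ge m$ be a median of $N(u+W)$, and set $\bar t=\beta m/(64\bar n^2)$. Then:
\begin{enumerate}[(a)]
\item $\|u\|\le6\bar n$;
\item $u=u'+8\bar n\,b$, where $\|u'\|\le2m$ and $2b\in S$;
\item $Q(2\bar tu)\le\bar tm/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $n=2\bar n$. By isoperimetry, $u+W$ lies in $C_n+nU_H$ with probability greater than $1/2$, and so does $u-W$. This set is convex, so it contains $u$. Write $u=x+h$, with $x\in C_n$ and $|h|\le n$. Then $\|u\|\le3n$, which is (a). Since $U_H\subset S$, we have $u\in2mU+2nS$, which is (b). Finally $\bar t=t_n/16$, hence
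\[
Q(4\bar tx)\le4\bar t\,\frac m8=\frac{\bar tm}2,\qquad Q(4\bar th)\le\frac{8\bar t^2n^2}{\beta}=\frac{\bar tm}2,
\]
and (c) follows by convexity.
\end{proof}

\subsection*{Thresholding near a target}

Let
\[
D:=\{x:\ \|x\|<3m/2,\ Q(t_mx)<t_mm/8\},\qquad\rho(x):=\Big(1-\frac{m-8L}{\|x\|}\Big)_+x,
\]
with $\rho(0)=0$. Since $D\subset C_m$, we have $N=m$ on $D$.

\begin{lem}\label{lem:inner}
Let $u\in B$ and $X=u+W$. Then:
\begin{enumerate}[(a)]
\item $\p(X\in D,\ \|\rho(X)-u\|>m-2L)\le4e^{-18L^2}$;
\item $\|\rho(X)-u\|\le2\|u\|+8L+(\|W\|-m)_+$;
\item if $\|u\|\le m/32$, then $\p(X\notin D)\le2e^{-m^2/2048}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $M=\E\|W+u\|=\E\|W-u\|$, so that $M\ge\|u\|$, and let $\Delta=\max_\pm\big|\|W\pm u\|-M\big|$. Then $\|u\|\le\|X\|+\Delta$ and $\|W-u\|\le\|X\|+2\Delta$. If $X\in D$, we have $\rho(X)=sX$, with $0\le s\le1/2$ and $(1-s)\|X\|\le m-8L$. Therefore
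\[
\|\rho(X)-u\|=\|s(W-u)-(1-2s)u\|\le(1-s)\|X\|+\Delta\le m-8L+\Delta .
\]
By concentration, $\p(\Delta>6L)\le4e^{-18L^2}$.

(b) This follows from $\|\rho(X)\|=(\|X\|-m+8L)_+$.

(c) The function $F(w)=16\,Q(w/16)$ is $H$-Lipschitz. Since $t_m\le1/16$, we have $Q(t_mX)/t_m\le F(X)\le\|u\|+F(W)$. If $W'$ is an independent copy of $W$, then $W'+W/16$ has the law of $\sqrt{1+2^{-8}}\,W$. So Lemma \ref{lem:Q} gives
\[
\E F(W)\le16\big(m\sqrt{1+2^{-8}}-m+4L\big)\le m/32+64L\le m/16 .
\]
Hence $X\notin D$ forces $F(W)\ge\E F(W)+m/32$ or $\|W\|\ge m+m/32$. Each of these events has probability at most $e^{-m^2/2048}$.
\end{proof}

\subsection*{The estimator}

Write $\tau_j:=\tau(X-a_j)$. If $X-a_j\notin D$ for every $j$, we let $\xi$ be
\[
\xi^0:=\frac{X+J^{-1}\sum_j\tau_ja_j}{1+J^{-1}\sum_j\tau_j}.
\]
Otherwise, we select a target by the minimum distance method of Yatracos \cite{Ya}. Fix $\ell_{ij}\in B^*$ of norm one with $\ell_{ij}(a_i-a_j)=\|a_i-a_j\|$, and put $\|y\|_0:=\max_{i,j}|\ell_{ij}(y)|$. Among the indices $j$ with $X-a_j\in D$, let $\hat\jmath$ be the first one which minimizes $\|X-a_j\|_0$. We then let $\xi=\xi^{\hat\jmath}$, where
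\[
\xi^j:=a_j+\rho(X-a_j),\qquad j=1,\dots,J.
\]

\begin{proof}[Proof of Theorem \ref{teo:main}(i)]
Fix $u\in B$ and $r=q(z,0)$, with $|z|\le L$. Apply Lemma \ref{lem:N} to each $u_j:=u-a_j$, obtaining $\bar n_j,\bar t_j,u_j',b_j$, and let $V_j:=N(u_j+W)-\bar n_j$.

\smallskip
\emph{Step 1: the gain with frozen factors.} Set
\[
\bar t:=\frac1J\sum_j\bar t_j,\qquad y:=\frac1J\sum_j\bar t_ju_j,\qquad s:=r+\frac{\bar tm}2,\qquad K:=\{w:\|w-y\|\le s\}.
\]
By convexity and Lemma \ref{lem:N}(c), we have $Q(2y)\le\bar tm/2$, and so $Q(y)\le\bar tm/4$. By \eqref{eq:q}, $q(z+\bar tm/4,y)\le s$. Since $\bar tm\le1$ and $\varphi\ge\beta$ on $[-2L,2L]$, we obtain
\begin{equation}\label{eq:gain}
\gamma(K)\ge\Phi(z+\bar tm/4)\ge\Phi(z)+\frac1J\sum_jg_j,\qquad g_j:=\frac{\beta\bar t_jm}4=\frac{\beta^2m^2}{256\,\bar n_j^2}.
\end{equation}
The ball of radius $s$ centred at $2y$ has measure at least $\Phi(z)$, because $s\ge r+Q(2y)$. The balls of radius $s$ centred at $\pm2b_j$ have measure at least $\Phi(-L)/2$, because $2b_j\in S$. By log-concavity,
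\begin{equation}\label{eq:macro}
\gamma(K\pm b_j)\ge\Phi(-L)/2 .
\end{equation}

\smallskip
\emph{Step 2: the exceptional events.} Put $\mu_j:=8\bar n_j(\tau_j-\bar t_j)$, so that $(\tau_j-\bar t_j)u_j=(\tau_j-\bar t_j)u_j'+\mu_jb_j$. Define
\begin{align*}
E_j^1&:=\{|V_j|>\bar n_j/100\},\\
E_j^2&:=\{m/100<|V_j|\le\bar n_j/100,\ W\in K\setminus(K+\mu_jb_j)\},\\
E_j^3&:=\{|V_j|\le\bar n_j/100,\ X-a_j\in D,\ \|\xi^j-u\|>r\}.
\end{align*}
Since $\tau_j=\bar t_j(1+V_j/\bar n_j)^{-2}$, outside $E^1_j$ we have
\begin{equation}\label{eq:fluct}
|\tau_j-\bar t_j|\le3\bar t_j|V_j|/\bar n_j\le3\bar t_j/100,\qquad|\mu_j|\le24\,\bar t_j|V_j| .
\end{equation}

Suppose that $W\in K$ and that none of the events $E_j^i$ occurs. We claim that $\|\xi-u\|\le r$. If $\xi=\xi^{\hat\jmath}$, this is immediate from the definition of $E^3_j$. To deal with $\xi^0$, we first check that, for every $j$,
\begin{equation}\label{eq:each}
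\|W-y-(\tau_j-\bar t_j)u_j\|\le s+\bar t_jm/4 .
\end{equation}
If $|V_j|\le m/100$, then \eqref{eq:fluct} and Lemma \ref{lem:N}(a) give $|\tau_j-\bar t_j|\,\|u_j\|\le18\bar t_j|V_j|\le\bar t_jm/4$, and we use $W\in K$. Otherwise $W\in K+\mu_jb_j$, and we use $|\tau_j-\bar t_j|\,\|u_j'\|\le\bar t_jm/4$. This proves \eqref{eq:each}.

By \eqref{eq:fluct} and $r\ge m-2L$, we also have $\tau_jr\ge\frac34\bar t_jm$. Averaging \eqref{eq:each} over $j$, we find
\[
\Big\|W-\frac1J\sum_j\tau_ju_j\Big\|\le r+\frac34\bar tm\le r\Big(1+\frac1J\sum_j\tau_j\Big).
\]
This is exactly $\|\xi^0-u\|\le r$, and the claim follows.

\smallskip
\emph{Step 3: their probabilities.} We show that, if $c_0$ is small enough,
\begin{equation}\label{eq:bad}
\p(E_j^i)\le\frac{g_j}{4J}\qquad\text{for }i=1,2,3\text{ and every }j.
\end{equation}
Below, $C$ and $c$ are positive absolute constants which do not depend on $c_0$. Recall that $J\le e^{L^2}$, $\beta^2=e^{-4L^2}/(2\pi)$, $\bar n_j\ge m$ and $L\le c_0m$.

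For $i=1$, concentration gives $\p(E_j^1)\le2\Phi(-\bar n_j/100)$, so
\[
J\,\p(E_j^1)/g_j\le Ce^{5L^2}\,\bar n_j^2\,e^{-\bar n_j^2/20000}\le Ce^{5L^2-cm^2}.
\]

For $i=2$, we split the event according to the integer $l$ such that $l\le|V_j|<l+1$; here $m/100-1<l\le\bar n_j/100$. By \eqref{eq:fluct}, $|\mu_j|\le\lambda_l:=24\bar t_j(l+1)$, and $\lambda_l\le24\bar t_j\bar n_j<1$. Since $K$ is convex and $W\notin K+\mu_jb_j$, the point $W$ lies outside one of the two sets $K\pm\lambda_lb_j$. By \eqref{eq:macro}, Proposition \ref{prop:layer} applies with $b=\pm b_j$ and $\delta=\Phi(-L)/2$. As $\log(2/\delta)\le CL^2$, it yields
\[
\p(E_j^2)\le CL^2\,\bar t_j\sum_{l>m/100-1}(l+1)e^{-l^2/6}\le CL^2\,\bar t_j\,e^{-cm^2}.
\]
The factor $\bar t_j$ cancels against the one in $g_j$, and again $J\,\p(E_j^2)/g_j\le Ce^{5L^2-cm^2}$. This proves \eqref{eq:bad} for $i=1,2$, when $c_0$ is small.

For $i=3$, recall that $N=m$ on $D$. So $E_j^3$ is empty unless $\bar n_j\le2m$, in which case $g_j\ge e^{-4L^2}/(2048\pi)$. By Lemma \ref{lem:inner}(a), applied to $u_j$,
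\[
J\,\p(E_j^3)/g_j\le8192\,\pi\,e^{-13L^2}\le1/4 .
\]

Combining \eqref{eq:gain}, Step 2 and \eqref{eq:bad}, we conclude that
\[
\p^u(\|\xi-u\|\le r)\ge\Phi(z)+\frac1{4J}\sum_jg_j>\Phi(z)=\p(\|W\|\le r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}(ii)]
Let $\|u-a_i\|=d\le m/32$. By Lemma \ref{lem:inner}(c), $X-a_i\in D$ except with probability at most $2e^{-k/2048}$. In that case $\xi=\xi^{\hat\jmath}$, and
\[
\|a_{\hat\jmath}-a_i\|=\|a_{\hat\jmath}-a_i\|_0\le2\|X-a_i\|_0\le2d+2\|W\|_0 .
\]
Lemma \ref{lem:inner}(b) then gives
\[
\|\xi-u\|\le6d+4\|W\|_0+8L+(\|W\|-m)_+ .
\]
Each $\ell_{ij}(W)$ has variance at most one, so $\p(\|W\|_0>2L+v)\le J^2e^{-(2L+v)^2/2}\le e^{-v^2/2}$. Also $\p(\|W\|>m+v)\le e^{-v^2/2}$. The first assertion follows. For the second, take $v=m/10$ and note that $6d+16L+5v\le m-2L\le r$.
\end{proof}

\section{Adapted estimators for Brownian motion}\label{sec:adapted}

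For the uniform norm of a one-dimensional Brownian motion, $k$ is small and Theorem \ref{teo:main} does not apply. In this section we fix the radius and perturb $X$ in three directions. The expansion is of the type used in \cite{S56,Br,Jo}. The point is that the directions in which we look at the data can be taken orthogonal to those in which we correct them. For Brownian motion, the former can then lie in the past and the latter in the future.

\begin{teo}[Improvement at a fixed radius]\label{teo:adapted}
Fix $r>0$.
\begin{enumerate}[(i)]
\item If $\dim B=\infty$, there is an estimator satisfying \eqref{eq:dom} for every $u\in H$.
\item If $W$ is a real Brownian motion on $[0,T]$, $T>0$, there is a continuous estimator $\xi$, adapted to the filtration of $X$, such that for every deterministic $u\in H^1_0$,
\[
\p^u\Big(\sup_{t\le T}|\xi_t-u_t|\le r\Big)>\p\Big(\sup_{t\le T}|W_t|\le r\Big).
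\]
\end{enumerate}
\end{teo}

\begin{proof}
Let $K=\{\|w\|\le r\}$. Suppose that $e_1,e_2,e_3,f_1,f_2,f_3$ are orthonormal in $H$ and that the matrix $M_{ij}=\E[1_K(W)\,e_i^*f_j^*]$ is invertible. For $a\ge1$ and $0<\veps\le1$, define
\begin{equation}\label{eq:pert}
\psi(x):=\veps\,\frac{(M^{\top})^{-1}x}{a+|x|^2}\quad(x\in\R^3),\qquad\xi:=X+\sum_{i=1}^3\psi_i\big(f_1^*(X),f_2^*(X),f_3^*(X)\big)\,e_i .
\end{equation}
Write $Y_i=e_i^*(W)$, $G_j=f_j^*(W)$, $\zeta_j=\langle f_j,u\rangle$ and $\omega=(a+|\zeta|^2)^{-1/2}$. The Cameron--Martin formula, applied conditionally on $G$, gives
\[
\p^u(\xi-u\in K)=\E\Big[1_K(W)\exp\Big(Y\cdot\psi(\zeta+G)-\tfrac12|\psi(\zeta+G)|^2\Big)\Big].
\]
We have $(a+|\zeta+x|^2)^{-1/2}\le(1+|x|)\omega$. Hence, with constants $C$ depending only on $M$,
\[
|\psi(\zeta+x)|\le C\veps\min\{1,(1+|x|)\omega\},\qquad|\nabla^2\psi(\zeta+x)|\le C\veps(1+|x|)^3\omega^3 .
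\]
By Taylor's formula, the exponential equals $1+Y\cdot\psi(\zeta)+\sum_{i,j}Y_iG_j\,\partial_j\psi_i(\zeta)+R$, where $\E|R|\le C(\veps\omega^3+\veps^2\omega^2)$. By symmetry $\E[1_K(W)Y]=0$, while
\[
\sum_{i,j}M_{ij}\,\partial_j\psi_i(\zeta)=\veps\,(3\omega^2-2|\zeta|^2\omega^4)\ge\veps\omega^2 .
\]
Therefore $\p^u(\xi-u\in K)-\gamma(K)\ge\veps\omega^2(1-Ca^{-1/2}-C\veps)$. For large $a$ and small $\veps$, this is positive for all $u\in H$. It remains to find the six vectors.

\smallskip
(i) By Bessel's inequality, the form $\Gamma(h,h')=\E[1_K(W)(h^*h'^*-\langle h,h'\rangle)]$ is represented by a Hilbert--Schmidt operator on $H$. For $|h|=1$, the function $x\mapsto\p(W\in K\mid h^*=x)$ is even, log-concave, not identically zero, and vanishes at infinity. It is thus a non-constant, non-increasing function of $x^2$, whence $\Gamma(h,h)<0$. The operator is compact, self-adjoint and injective, so it has unit eigenvectors $v_1,\dots,v_6$ with distinct eigenvalues. With $e_i=(v_i+v_{i+3})/\sqrt2$ and $f_i=(v_i-v_{i+3})/\sqrt2$, the matrix $M$ is diagonal and invertible.

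\smallskip
(ii) We look for $f_j\in C_c^\infty(0,T/2)$ and $e_i\in C_c^\infty(T/2,T)$, which makes \eqref{eq:pert} adapted. For such functions $f^*=-\int\ddot f(s)W_s\,ds$, so
\[
M_{ij}=\iint\ddot f_j(s)\,\ddot e_i(t)\,\kappa(s,t)\,ds\,dt,\qquad\kappa(s,t):=\E[1_K(W)W_sW_t].
\]
Let $\chi_n(x)=r^{-1/2}\sin(n\pi(x+r)/2r)$ and $\lambda_n=n^2\pi^2/(8r^2)$ be the Dirichlet eigenfunctions and eigenvalues of $-\frac12\partial_x^2$ on $(-r,r)$. Put $I_n=\int\chi_n$ and $x_{ln}=\int x\chi_l\chi_n$. By the Markov property, for $0<s<t<T$,
\[
\kappa(s,t)=\sum_{l,n,l'}\chi_l(0)\,e^{-\lambda_ls}\,x_{ln}\,e^{-\lambda_n(t-s)}\,x_{nl'}\,e^{-\lambda_{l'}(T-t)}I_{l'},
\]
and the series can be differentiated term by term. By parity, only odd $l,l'$ and even $n$ contribute, and then $x_{ln}=-16r\pi^{-2}\,l\,n\,(l^2-n^2)^{-2}$. The operator $\partial_s^2\partial_t^2$ multiplies each term by $(\lambda_n-\lambda_l)^2(\lambda_n-\lambda_{l'})^2$, which cancels the denominators. Up to a non-zero constant, $\partial_s^2\partial_t^2\kappa(s,t)$ is therefore
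\[
\Big(\sum_{l\text{ odd}}l\,\chi_l(0)e^{-\lambda_ls}\Big)\Big(\sum_{l\text{ odd}}l\,I_le^{-\lambda_l(T-t)}\Big)\sum_{n\text{ even}}n^2e^{-\lambda_n(t-s)} .
\]
The first two factors are analytic and not identically zero. Choose distinct $d_1,d_2,d_3\in(0,T/2)$ such that they do not vanish at $s_j=T/2-d_j$ and at $t_i=T/2+d_i$, respectively. The matrix $\big(\sum_{n\text{ even}}n^2e^{-\lambda_n(d_i+d_j)}\big)_{i,j}$ is positive definite, because a relation $\sum_i\theta_ie^{-\lambda_nd_i}=0$ for all even $n$ forces $\theta=0$, as one sees by letting $n\to\infty$. Hence $\big(\partial_s^2\partial_t^2\kappa(s_j,t_i)\big)_{i,j}$ is invertible.

Let $f_j$ and $e_i$ be smooth approximations of the Dirac masses at $s_j$ and $t_i$, with pairwise disjoint supports. Integrating by parts, we see that $M$ is invertible when the supports are small. These functions are orthogonal in $H^1_0$, and normalizing them only rescales the rows and columns of $M$.
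\end{proof}

\begin{oss}
Theorem \ref{teo:adapted}(ii) gives a positive answer to the question of \cite{MPT} on adapted estimators when the criterion is the coverage of a uniform band; it says nothing about the quadratic risks considered there. Conversely, the estimators of Theorem \ref{teo:main} use the whole path, and our proof gives a very small constant $c_0$. We do not know whether Corollary \ref{cor:sobolev} holds with adapted estimators, not necessarily multiples of $X$. Nor do we know an analogue of Theorem \ref{teo:main} for Cox processes, where both symmetry and log-concavity are missing.
\end{oss}

\begin{thebibliography}{MPT17}

\bibitem[BW83]{BW} J.~Berger and R.~Wolpert, \emph{Estimating the mean function of a Gaussian process and the Stein effect}, J. Multivariate Anal. \textbf{13} (1983), 401--424.

\bibitem[BSG26]{BSG} P.~Bhagwat, W.~E. Strawderman and E.~I. George, \emph{Proper Bayes minimax multiple shrinkage estimation}, arXiv:2607.23717.

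\bibitem[Bog98]{Bo} V.~I. Bogachev, \emph{Gaussian measures}, American Mathematical Society, 1998.

\bibitem[Bro66]{Br} L.~D. Brown, \emph{On the admissibility of invariant estimators of one or more location parameters}, Ann. Math. Statist. \textbf{37} (1966), 1087--1136.

\bibitem[BH89]{BH} L.~D. Brown and J.~T. Hwang, \emph{Universal domination and stochastic domination: U-admissibility and U-inadmissibility of the least squares estimator}, Ann. Statist. \textbf{17} (1989), 252--267.

\bibitem[CH12]{CH} G.~Casella and J.~T.~G. Hwang, \emph{Shrinkage confidence procedures}, Statist. Sci. \textbf{27} (2012), 51--60.

\bibitem[Geo86]{Ge} E.~I. George, \emph{Minimax multiple shrinkage estimation}, Ann. Statist. \textbf{14} (1986), 188--205.

\bibitem[Hwa85]{Hw} J.~T. Hwang, \emph{Universal domination and stochastic domination: estimation simultaneously under a broad class of loss functions}, Ann. Statist. \textbf{13} (1985), 295--314.

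\bibitem[HC82]{HC} J.~T. Hwang and G.~Casella, \emph{Minimax confidence sets for the mean of a multivariate normal distribution}, Ann. Statist. \textbf{10} (1982), 868--881.

\bibitem[JS61]{JS} W.~James and C.~Stein, \emph{Estimation with quadratic loss}, Proc. Fourth Berkeley Sympos. Math. Statist. Probab., vol.~I, 1961, 361--379.

\bibitem[Jos67]{Jo} V.~M. Joshi, \emph{Inadmissibility of the usual confidence sets for the mean of a multivariate normal population}, Ann. Math. Statist. \textbf{38} (1967), 1868--1875.

\bibitem[Led96]{Le} M.~Ledoux, \emph{Isoperimetry and Gaussian analysis}, Lecture Notes in Math. 1648, Springer, 1996, 165--294.

\bibitem[MS86]{MS} V.~D. Milman and G.~Schechtman, \emph{Asymptotic theory of finite dimensional normed spaces}, Lecture Notes in Math. 1200, Springer, 1986.

\bibitem[MPT15]{MPT} E.~Musta, M.~Pratelli and D.~Trevisan, \emph{Functional Cramer-Rao bounds and Stein estimators in Sobolev spaces, for Brownian motion and Cox processes}, arXiv:1507.01494.

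\bibitem[Pr\'e73]{Pr} A.~Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) \textbf{34} (1973), 335--343.

\bibitem[PR08]{PR} N.~Privault and A.~R\'eveillac, \emph{Stein estimation for the drift of Gaussian processes using the Malliavin calculus}, Ann. Statist. \textbf{36} (2008), 2531--2550.

\bibitem[Ste56]{S56} C.~Stein, \emph{Inadmissibility of the usual estimator for the mean of a multivariate normal distribution}, Proc. Third Berkeley Sympos. Math. Statist. Probab., vol.~I, 1956, 197--206.

\bibitem[Ste62]{S62} C.~Stein, \emph{Confidence sets for the mean of a multivariate normal distribution}, J. Roy. Statist. Soc. Ser. B \textbf{24} (1962), 265--296.

\bibitem[Yat85]{Ya} Y.~G. Yatracos, \emph{Rates of convergence of minimum distance estimators and Kolmogorov's entropy}, Ann. Statist. \textbf{13} (1985), 768--774.

\end{thebibliography}
\end{document}
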